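\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The feasible sets on which interior methods for DC programming\\ find critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which convex sets the interior proximal linearized method for DC (difference of convex) programming has only critical accumulation points, whichever Auslender--Teboulle proximal distance is used. The answer is: exactly the strictly convex sets and the sets of dimension at most two. We also show that every open convex set carries such a distance, and we treat the interior subgradient method.
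\end{abstract}

\section{Introduction}

Interior proximal methods keep their iterates in an open convex set $C\subset\R^n$ by means of a distance-like function $d$. Auslender and Teboulle \cite{AT} gave an axiomatic theory of these methods. Their strongest class of pairs $(d,H)$, written $\Phi_+(\bar C)$ below, yields convergence of the iterates on convex problems. For DC problems, Cruz Neto et al.\ \cite{CN} studied two particular families of distances. Sousa J\'unior \cite{S} then considered an interior subgradient method and a proximal linearized method with arbitrary $C$ and arbitrary $(d,H)\in\Phi_+(\bar C)$. Theorem~3.1 of \cite{S} asserts that all their accumulation points are critical. Its proof estimates an upper limit along the whole sequence and then uses the estimate along a prescribed subsequence, which is not legitimate.

Our goal is to find the sets $C$ for which the assertion is nevertheless true. For the proximal linearized method we prove that
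\begin{center}
\emph{it is true if and only if $n\le2$ or the boundary of $C$ contains no segment.}
\end{center}
Thus it holds on every ellipsoid, with no smoothness or tameness of the objective. In dimension three or more, a single boundary segment destroys it, even for $C^1$ data. The answer is the same for the subgradient method under a relative smoothness step rule. Under the assumptions that \cite{S} makes for that method, the assertion also holds on polytopes, but it fails on a cylinder in $\R^4$.

The positive half needs admissible pairs to exist on curved sets. Pauwels \cite{P} proved that the Bregman distance of a continuous Legendre function on a convex body satisfies axiom (Hb) below only if the body is a polytope. The logarithmic-quadratic distance \cite{ATB} is also built for polyhedra, and Kaplan and Tichatschke \cite{KT} reach nonpolyhedral sets by modifying the axioms. We show that every open convex set carries a pair in $\Phi_+(\bar C)$, even one with $H(z,x)=\frac12\|z-x\|^2$.

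The closest work on nonconvex problems concerns separable Bregman kernels. Chen, Li and So \cite{CLS} showed that the iterates can stay near a noncritical point for any finite time. Chen and So \cite{CS} and Chen, Fan and So \cite{CFS} proved convergence to critical points for subanalytic objectives. We also recall an announcement by K.~Ding and K.-C.~Toh of noncritical accumulation for entropic mirror descent, which we have not been able to consult. We therefore claim no priority for the bare existence of such examples on polyhedra. Our contribution is the classification over all convex sets and all admissible distances.

Section~\ref{s2} collects definitions and known facts. Section~\ref{s3} contains two results on proximal distances. The algorithms are analyzed in Section~\ref{s4}, and Section~\ref{s5} says what remains open.

\section{Preliminary}\label{s2}

Throughout, $C\subset\R^n$ is nonempty, open and convex. It is \emph{strictly convex} if $\partial C$ contains no nondegenerate segment. A \emph{face} of $\bar C$ is a convex subset that contains every segment of $\bar C$ whose relative interior it meets. Faces are closed, intersections of faces are faces, and proper faces lie in $\partial C$; see \cite[Section 18]{R}. A \emph{continuum} is a compact connected set with more than one point. We write
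$$D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle .$$
Let $g,h:\R^n\to\R$ be convex and put $f=g-h$.

\begin{definition}
Let $X$ be closed and convex. A point $q\in X$ is \emph{critical in $X$} if there are $v\in\partial g(q)$ and $w\in\partial h(q)$ with $\langle v-w,z-q\rangle\ge0$ for all $z\in X$.
\end{definition}

The maps $\partial g$ and $\partial h$ are upper semicontinuous with compact convex values, so the critical points form a closed set.

\begin{lemma}\label{sep}
If $q\in X$ is not critical in $X$, there are $z\in X$, $\delta>0$ and a ball $U$ centered at $q$ such that
$$\langle v-w,z-x\rangle\le-\delta\qquad\text{for all }v\in\partial g(U),\ w\in\partial h(U),\ x\in U.$$
If $X=\bar C$, one can take $z\in C$.
\end{lemma}
\begin{proof}
Apply the minimax theorem to $\langle v,z-q\rangle$, with $v\in\partial g(q)-\partial h(q)$ and $z\in X$, $\|z-q\|\le1$. It gives a $z$ for which the maximum over $v$ is negative. This persists under small changes of $z$, and upper semicontinuity gives $U$ and $\delta$.
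\end{proof}

\begin{definition}[see \cite{AT,S}]
Let $d:\R^n\times C\to[0,+\infty]$ and $H:\bar C\times C\to[0,+\infty)$. We write $(d,H)\in\Phi_+(\bar C)$ if, for all $x,y\in C$, $z\in\bar C$ and $\{y^k\}\subset C$:
\begin{description}
\item[(d)] $d(\cdot,x)$ is proper, lower semicontinuous, convex, level bounded and $C^1$ on $C$; its domain lies in $\bar C$; its subdifferential has domain $C$; and $d(x,x)=0$;
\item[(H1)] $H(x,x)=0$, and $H(z,\cdot)$ is level bounded on $C$;
\item[(H2)] $\langle z-y,\nabla_1d(y,x)\rangle\le H(z,x)-H(z,y)$;
\item[(Ha)] if $\{y^k\}$ is bounded and $H(z,y^k)\to0$, then $y^k\to z$;
\item[(Hb)] if $y^k\to z$, then $H(z,y^k)\to0$.
\end{description}
\end{definition}

Here $\nabla_1$ is the gradient in the first variable, and $\nabla_1d(x,x)=0$ by (d). We require (H2) for all $z\in\bar C$, as in \cite{AT} and in the proofs of \cite{S}.

We use two known results. The first follows on dividing a self-concordant barrier of $C$ by its parameter.

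\begin{lemma}[see {\cite[Sections 2.3 and 2.5]{NN}}]\label{bar}
If $C\ne\R^n$, there is a convex $C^1$ function $b:C\to\R$ that tends to $+\infty$ at every point of $\partial C$ and satisfies $\langle\nabla b(y),z-y\rangle\le1$ for all $y\in C$ and $z\in\bar C$.
\end{lemma}

\begin{lemma}[Whitney--Glaeser, see \cite{G,LG}]\label{whit}
Let $E\subset\R^n$, $P:E\to\R$ and $G:E\to\R^n$ satisfy, for all $x,y\in E$,
$$|P(y)-P(x)-\langle G(x),y-x\rangle|\le\mu\|y-x\|^2,\qquad\|G(y)-G(x)\|\le\mu\|y-x\|.$$
Then $P$ extends to a $C^1$ function on $\R^n$ whose gradient equals $G$ on $E$ and is $K_n\mu$-Lipschitz, where $K_n$ depends only on $n$.
\end{lemma}

\section{On the proximal distances}\label{s3}

Fix a smooth convex function $\omega:\R\to[0,\infty)$ with $\omega=0$ on $(-\infty,0]$ and $\omega'=1$ on $[1,\infty)$. As in \cite{ATB}, we add a barrier term to a strongly convex distance. The barrier is switched on only where the slack in (H2) can absorb it.

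\begin{theorem}\label{exist}
Let $C\ne\R^n$ and let $b$ be as in Lemma~\ref{bar}. Let $\phi:\bar C\to\R$ be continuous and $C^1$ on $C$. Suppose that $\phi-\frac12\|\cdot\|^2$ is convex and that $D_\phi$ satisfies {\rm(Hb)}. For each $x\in C$ choose
$$0<\epsilon(x)\le\tfrac18\dist(x,\partial C)^2,\qquad L(x)\ge b(x)+1,$$
and set
\begin{equation}\label{dist}
d(y,x)=D_\phi(y,x)+\epsilon(x)\,\omega\big(b(y)-L(x)\big)\quad\text{for }y\in C,
\end{equation}
with $d(y,x)=+\infty$ for $y\notin C$. Then $(d,D_\phi)\in\Phi_+(\bar C)$.
\end{theorem}
\begin{proof}
Lemma~\ref{bar} gives $\|\nabla b(y)\|\le1/\dist(y,\partial C)$. Put $r=\dist(x,\partial C)$. If $\|y-x\|\le r/2$, then $b(y)\le b(x)+1$, so the last term of \eqref{dist} and its gradient vanish. If $\|y-x\|>r/2$, then $D_\phi(y,x)\ge r^2/8\ge\epsilon(x)$. In both cases
$$\epsilon(x)\,\omega'\big(b(y)-L(x)\big)\langle\nabla b(y),z-y\rangle\le D_\phi(y,x).$$
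Adding the identity
$$\langle z-y,\nabla\phi(y)-\nabla\phi(x)\rangle=D_\phi(z,x)-D_\phi(z,y)-D_\phi(y,x)$$
gives (H2). The function $d(\cdot,x)$ is convex and $C^1$ on $C$, vanishes at $x$, and tends to $+\infty$ at $\partial C$. The remaining requirements follow from $D_\phi(z,x)\ge\frac12\|z-x\|^2$.
\end{proof}

\begin{remark}\label{eucl}\rm
Taking $\phi=\frac12\|\cdot\|^2$ shows that every $C$ carries a pair in $\Phi_+(\bar C)$ with $H(z,x)=\frac12\|z-x\|^2$; for $C=\R^n$ take $d=H$. For example, on the positive definite $m\times m$ matrices one may use
$$d(Y,X)=\tfrac12\|Y-X\|_F^2+\tfrac18\lambda_{\min}(X)^2\,\omega\Big(\frac1m\log\frac{\det X}{\det Y}-1\Big).$$
\end{remark}

In general $H(z,\cdot)$ is unbounded near parts of $\partial C$. For $q\in\bar C$, let
$$\mathcal B(q)=\Big\{z\in\bar C:\ \limsup_{C\ni y\to q}H(z,y)<\infty\Big\}.$$
The axioms do not mention convexity or regularity of $H$ in its first variable. Nevertheless they force the following structure. The argument is related in spirit to the characterization of Hessian metrics in \cite{ABB}.

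\begin{proposition}\label{face}
For every $(d,H)\in\Phi_+(\bar C)$ and $q\in\bar C$, the set $\mathcal B(q)$ is a face of $\bar C$ containing $q$.
\end{proposition}
\begin{proof}
By (Hb), $q\in\mathcal B(q)$. Let $z=(1-\mu)z_0+\mu z_1$, with $z_0,z_1\in\bar C$ and $0<\mu<1$. We claim that
$$J(x)=(1-\mu)H(z_0,x)+\mu H(z_1,x)-H(z,x)$$
is constant on $C$. For $x,y\in C$ and $\zeta\in\bar C$, two applications of (H2) give
$$\langle\zeta-y,\nabla_1d(y,x)\rangle\le H(\zeta,x)-H(\zeta,y)\le\langle x-\zeta,\nabla_1d(x,y)\rangle.$$
Both bounds are affine in $\zeta$. Let $\Gamma(\zeta)\ge0$ be the upper bound minus the lower bound. Then $|J(x)-J(y)|\le\Gamma(z)$. Fix $x$ and write $x=\nu z+(1-\nu)z'$, with $z'\in C$ and $0<\nu<1$. As $y\to x$,
$$\nu\,\Gamma(z)\le\Gamma(x)=\langle y-x,\nabla_1d(y,x)\rangle=o(\|y-x\|).$$
So $J$ has zero derivative at every point of $C$, which proves the claim. Since $H\ge0$, it follows that $z\in\mathcal B(q)$ if and only if $z_0,z_1\in\mathcal B(q)$.
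\end{proof}

\section{On the algorithms and their accumulation points}\label{s4}

As in \cite{S}, we assume from now on that $(d,H)\in\Phi_+(\bar C)$, that $f$ is bounded below, that $h$ is strongly convex with modulus $\rho>0$, and that $0<\lambda_-\le\lambda_k\le\lambda^+$. Both methods start at a point $x^0\in C$.

\medskip\noindent\textbf{Algorithm 1:} Choose $v^k\in\partial g(x^k)$, $w^k\in\partial h(x^k)$ and
$$x^{k+1}\in\operatorname*{argmin}_{z\in C}\ \lambda_k\langle v^k-w^k,z\rangle+d(z,x^k).$$

\noindent\textbf{Algorithm 2:} Choose $w^k\in\partial h(x^k)$ and
$$x^{k+1}\in\operatorname*{argmin}_{z\in C}\ g(z)-\langle w^k,z-x^k\rangle+\lambda_k^{-1}d(z,x^k).$$

For Algorithm 1 we also assume that $g$ is differentiable on $C$ and that one of the following holds:
\begin{description}
\item[(R)] $\lambda_kD_g\le d$ on $C\times C$ for all $k$;
\item[(S)] $\nabla g$ is $\kappa$-Lipschitz on $C$, with $\kappa<\rho$.
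\end{description}
A \emph{run} is a sequence generated by Algorithm 2, or by Algorithm 1 under (R) or (S).

\begin{remark}\rm
Condition (R) is the relative smoothness rule of \cite{BBT}. Condition (S) is the hypothesis of \cite{S}, where it is used in the form $\partial g(x)\subset\partial g(y)+\kappa\|x-y\|\mathbb B$, with $\mathbb B$ the closed unit ball. Letting $y\to x$ through points of differentiability shows that the two forms are equivalent.
\end{remark}

For every run, the optimality condition is $\lambda_k(v^k-w^k)+\nabla_1d(x^{k+1},x^k)=0$, where $v^k\in\partial g(x^{k+1})$ in the case of Algorithm 2. Hence (H2) gives
\begin{equation}\label{fej}
H(z,x^{k+1})\le H(z,x^k)+\lambda_k\langle v^k-w^k,z-x^{k+1}\rangle,\qquad z\in\bar C.
\end{equation}
Versions of item (iii) below are known for Bregman methods \cite{CS,CFS}.

\begin{proposition}\label{basic}
For every run:
\begin{description}
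\item[\rm(i)] $f(x^k)$ is nonincreasing with a finite limit $f^*$, and $\|x^{k+1}-x^k\|\to0$;
\item[\rm(ii)] every accumulation point $q$ is critical in $\mathcal B(q)$;
\item[\rm(iii)] if the run converges, its limit is critical in $\bar C$.
\end{description}
\end{proposition}
\begin{proof}
Comparing the values of the subproblem at $x^{k+1}$ and $x^k$ gives
$$g(x^{k+1})-\langle w^k,x^{k+1}-x^k\rangle\le g(x^k)+E_k.$$
Here $E_k=0$ for Algorithm 2, and $E_k=D_g(x^{k+1},x^k)-d(x^{k+1},x^k)/\lambda_k$ for Algorithm 1. Thus
$$f(x^k)-f(x^{k+1})\ge\tfrac\rho2\|x^{k+1}-x^k\|^2-E_k.$$
We have $E_k\le0$ under (R) and $E_k\le\frac\kappa2\|x^{k+1}-x^k\|^2$ under (S). This proves (i).

Suppose that $x^{k_j}\to q$ and that $q$ is not critical in a closed convex set $X$, where $q\in X\subset\bar C$. Take $z,\delta,U$ from Lemma~\ref{sep}. By \eqref{fej},
$$x^k,x^{k+1}\in U\quad\Longrightarrow\quad H(z,x^{k+1})\le H(z,x^k)-\lambda_-\delta.$$
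Since $H\ge0$, the run cannot converge to $q$. Taking $X=\bar C$ proves (iii). By (i), for each $m$ the points $x^{k_j},\dots,x^{k_j+m}$ lie in $U$ when $j$ is large. Then $H(z,x^{k_j})\ge m\lambda_-\delta$, so $z\notin\mathcal B(q)$. This is absurd if $X=\mathcal B(q)$, which proves (ii).
\end{proof}

For the pair of Remark~\ref{eucl} we have $\mathcal B(q)=\bar C$. So on \emph{every} set $C$ there is a distance for which all accumulation points of all runs are critical. For other distances, the next result shows where a failure must take place.

\begin{proposition}\label{struct}
Suppose that a run has an accumulation point that is not critical in $\bar C$. Then there are a proper face $F$ of $\bar C$ and a continuum $K\subset F$ of accumulation points, each of which is critical in $F$ and not critical in $\bar C$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the set of accumulation points, and let $Z\subset\Omega$ consist of those that are not critical in $\bar C$. The set $Z$ is relatively open in the closed set $\Omega$, so it is a Baire space. By (Hb), it is the union over $m\ge1$ of the sets
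$$Z_m=\{p\in Z:\ H(p,y)\le1\text{ for all }y\in C\text{ with }\|y-p\|<1/m\}.$$
Hence there are $m$, $q_0\in Z$ and $0<r<1/(2m)$ such that $W=\{q\in\Omega:\|q-q_0\|<r\}$ lies in $Z$ and $Z_m\cap W$ is dense in $W$.

If $q\in W$ and $p\in Z_m\cap W$, then $\|p-q\|<1/m$, so $p\in\mathcal B(q)$. By Proposition~\ref{face}, $\mathcal B(q)$ is a face and hence closed. Thus $W\subset\mathcal B(q)$, and
$$F=\bigcap_{q\in W}\mathcal B(q)$$
is a face containing $W$. By Proposition~\ref{basic}(ii), every point of $W$ is critical in $F$. Since $W\subset Z$, the face $F$ is proper.

It remains to find a continuum in $W$. By Proposition~\ref{basic}(iii), the run does not converge to $q_0$. So it leaves some closed ball of center $q_0$ and radius $r'\in(0,r)$ infinitely often. Let $x^{k_j}\to q_0$, and let $K_j$ be the set of consecutive iterates from $x^{k_j}$ to the last one before the next exit from this ball. A subsequence of $\{K_j\}$ converges in the Hausdorff metric to a compact set $K\subset W$ containing $q_0$. Since the steps tend to zero, $K$ is connected and contains a point at distance $r'$ from $q_0$.
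\end{proof}

We next show that one boundary segment leaves enough room for a failure. As in \cite{BP}, the orbit is chosen first and the functions are fitted to it. The difficulty is that the boundary may be curved in every direction transverse to the segment. The orbit must therefore keep away from a supporting hyperplane, while $H$ must remain finite on that hyperplane.

\begin{proposition}\label{counter}
Let $n\ge3$ and suppose that $\partial C$ contains a nondegenerate segment. Then there are $(d,H)\in\Phi_+(\bar C)$, strongly convex $C^1$ functions $g,h$ with $f$ coercive, and $x^0\in C$ with the following property. Algorithm 2 with $\lambda_k=1$ generates a unique sequence, and this sequence has an accumulation point that is not critical in $\bar C$.
\end{proposition}
\begin{proof}
\emph{Step 1: coordinates and constants.} The statement is invariant under affine changes of variables. Place the origin and choose $e_1\ne0$ so that $[-3e_1,3e_1]\subset\partial C$. The open convex cone $T=\{rx:r>0,\ x\in C\}$ does not contain $0$, and $\R e_1\subset\bar T$. The complement of a line in $\R^n$ is connected, so there is $e_2\in\partial T\setminus\R e_1$.

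Take a linear form $t$ that is positive on $T$ and vanishes at $e_2$. It also vanishes at $e_1$. Choose $e_3$ with $3e_3\in C$, and scale $t$ so that $t(e_3)=1$. Complete $e_1,e_2$ to a basis of $\ker t$, add $e_3$, and regard the resulting basis as orthonormal. We write $x=(s,u,t,x')$, with $x'\in\R^{n-3}$.

Let $a:\R\to[-1,1]$ be smooth and even, with $a(0)=-1$ and $a(s)=1$ for $|s|\ge1/100$. Let $R$ be smooth and compactly supported, with $R(x)=a(s)t$ near the cube $Q=[-1,1]^n$. Fix $A\ge\max\{2,\sup|a'|\}$ such that $\frac{A-1}2\|\cdot\|^2-R$ is strongly convex. For $j\ge0$, put $\eta_j=4^{-j}/(240A)$.

Since $e_2+\eta_je_3\in T$ and $0\in\bar C$, all small positive multiples of $e_2+\eta_je_3$ lie in $C$. So we can choose integers $N_0\ge100$ and $N_{j+1}\ge4N_j$ such that
$$r_j=2^j/N_j\qquad\text{satisfies}\qquad3r_j(e_2+\eta_je_3)\in C.$$
Then $r_{j+1}\le r_j/2$, and
\begin{equation}\label{inside}
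|s|\le1,\quad0\le u\le r_j,\quad\eta_jr_j<t\le1\qquad\Longrightarrow\qquad(s,u,t,0)\in C.
\end{equation}
Indeed, this point is the average of $3se_1\in\bar C$, $3u(e_2+\eta_je_3)\in\bar C$ and $3(t-\eta_ju)e_3\in C$. Finally, put $k_0=0$, $k_{j+1}=k_j+N_j$ and $m_j=(r_j-r_{j+1})/N_j$. Then $k_{j+1}\le2N_j$, $m_j\ge2^{j-1}/N_j^2$ and $m_{j+1}<m_j$.

\emph{Step 2: the kernel.} Define
$$\Theta(\tau)=3\sum_{j\ge0}\eta_jr_je^{-\tau/k_{j+1}}\quad(\tau\ge0),\qquad\Theta(\tau)=\Theta(0)-\tau/A\quad(\tau<0).$$
We have
$$\int_0^\infty\Theta=3\sum_j\eta_jr_jk_{j+1}\le6\sum_j2^j\eta_j=\frac1{20A}.$$
The same bound holds for $\Theta(\tau)$, $|\Theta'(\tau)|$ and $\tau\Theta(\tau)$ when $\tau>0$. Thus $\Theta$ is a decreasing $(1/A)$-Lipschitz bijection from $\R$ to $(0,\infty)$, and $\tau\Theta(\tau)\to0$ as $\tau\to\infty$. Since $3/e>1$,
\begin{equation}\label{height}
\eta_jr_j<\Theta(\tau)\le1\qquad\text{for }0\le\tau\le k_{j+1}.
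\end{equation}
For $t\ge0$, put
$$\theta(t)=-\int_0^t\Theta^{-1},\qquad\phi(x)=\tfrac12\|x\|^2+\theta(t)-\tfrac A2t^2.$$
The integral converges because $\int_0^\infty\Theta<\infty$. The Lipschitz bound makes $\theta(t)-\frac A2t^2$ convex. Also $t\theta'(t)\to0$ as $t\downarrow0$, so $D_\phi$ satisfies (Hb). Hence $\phi$ meets the hypotheses of Theorem~\ref{exist}.

\emph{Step 3: the orbit.} Start from $s_0=-1$, $u_0=r_0$ and $\tau_0=0$. Write $t_k=\Theta(\tau_k)$, and for $k_j\le k<k_{j+1}$ set
\begin{equation}\label{orbit}
s_{k+1}=s_k+(-1)^j\sigma_j-\frac{a'(s_k)t_k}{A},\qquad u_{k+1}=u_k-m_j,\qquad\tau_{k+1}=\tau_k+a(s_k).
\end{equation}
We claim that numbers $\sigma_j\in[1/N_j,3/N_j]$ can be chosen so that $s_{k_j}=-(-1)^j$ for all $j$, $\tau_k\ge k/2$ for all $k$, and
\begin{equation}\label{speed}
|s_{k+1}-s_k-(-1)^j\sigma_j|\le\frac1{2N_j}\qquad\text{for }k_j\le k<k_{j+1}.
\end{equation}

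Suppose that the orbit has been built up to the index $k_j$. By symmetry, let $j$ be even. Write $N=N_j$ and fix any $\sigma_j\in[1/N,3/N]$. Let $k_j\le k\le k_{j+1}$, and assume \eqref{speed} for the indices of this stage that precede $k$. The corresponding increments of $s$ lie in $[1/(2N),4/N]$.

Call $l\in[k_j,k]$ \emph{central} if $|s_l|<1/100$. A central index satisfies $l-k_j>N/5$, and there are at most $N/25+1\le N/20$ central indices. So their number is at most $(k-k_j)/4$, and
$$\tau_k\ge\tau_{k_j}+(k-k_j)-2\cdot\frac{k-k_j}4\ge\frac k2.$$
If $k$ is not central, then $a'(s_k)=0$. If it is central, then $\tau_k\ge N/10$, and $|a'(s_k)|t_k/A\le1/(20\tau_k)\le1/(2N)$. This proves \eqref{speed} throughout the stage, by induction on $k$.

The final value $s_{k_{j+1}}$ depends continuously on $\sigma_j$. By \eqref{speed}, it is at most $1/2$ when $\sigma_j=1/N$ and at least $3/2$ when $\sigma_j=3/N$. So some $\sigma_j$ makes it equal to $1$, and the claim follows.

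Put $x^k=(s_k,u_k,t_k,0)$. We have $|s_k|\le1$, $u_{k_j}=r_j$ and $0\le\tau_k\le k$. Hence $x^k\in C\cap Q$, by \eqref{inside} and \eqref{height}. These points are distinct, and their set of accumulation points is $[-e_1,e_1]$.

\emph{Step 4: the components.} Put $y^k=(s_k,u_k)$ and $\Delta_j=((-1)^j\sigma_j,-m_j)$. The vectors
$$\alpha_j=\big(0,\ 40\cdot2^{-j}+m_j-m_{j+1}\big),\qquad\beta_j=\big((-1)^j(\sigma_j+\sigma_{j+1}),\ 40\cdot2^{-j}\big)$$
have summable norms and satisfy $\beta_j-\alpha_j=\Delta_j-\Delta_{j+1}$.

Fix $j$. The sequence $\langle\alpha_j,y^k\rangle$ is strictly decreasing in $k$. The sequence $B_k=\langle\beta_j,y^k\rangle$ satisfies
$$B_{k+1}-B_k\le\frac{16}{N_j^2}-\frac{20}{N_j^2}<0\qquad\text{for }k_j\le k<k_{j+1}.$$
Moreover, $B_k\ge B_{k_j}$ for $k\le k_j$ and $B_k\le B_{k_{j+1}}$ for $k\ge k_{j+1}$. This is because $u_k$ decreases, while $(-1)^js_k$ attains its minimum $-1$ at $k_j$ and its maximum $1$ at $k_{j+1}$.

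So for each of $\langle\alpha_j,y^{k+1}\rangle$ and $\langle\beta_j,y^k\rangle$, the values with $k<k_{j+1}$ exceed those with $k\ge k_{j+1}$ by a positive gap. Compose these two linear forms with translated and rescaled copies of $\omega$ whose slope rises from $0$ to $1$ across the gap, and subtract constants. We obtain smooth convex functions $g_j,h_j$ on $\R^2$ that vanish at $0$, with $\|\nabla g_j\|\le\|\alpha_j\|$, $\|\nabla h_j\|\le\|\beta_j\|$ and
$$\big(\nabla g_j(y^{k+1}),\nabla h_j(y^k)\big)=\begin{cases}(\alpha_j,\beta_j),&k<k_{j+1},\\(0,0),&k\ge k_{j+1}.\end{cases}$$
The sums $\hat g=\sum_jg_j$ and $\hat h=\sum_jh_j$ are convex, Lipschitz and $C^1$. Their gradients tend to zero along $\{y^k\}$, so they vanish at the origin. For $k_j\le k<k_{j+1}$,
\begin{equation}\label{tele}
\nabla\hat h(y^k)-\nabla\hat g(y^{k+1})=\sum_{i\ge j}(\beta_i-\alpha_i)=\Delta_j.
\end{equation}
Define
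$$g(x)=\tfrac{A-1}2\|x\|^2+A\hat g(s,u)+\dist(x,Q)^2,\qquad h(x)=\tfrac{A-1}2\|x\|^2+A\hat h(s,u)-R(x).$$
Both functions are strongly convex and $C^1$, and $f$ is coercive.

\emph{Step 5: conclusion.} Take $(d,H)$ from Theorem~\ref{exist}, choosing $L(x^k)>b(x^{k+1})$ for all $k$. Then $\nabla_1d(x^{k+1},x^k)=\nabla\phi(x^{k+1})-\nabla\phi(x^k)$. By \eqref{tele} and $\theta'(t_k)=-\tau_k$, the first three coordinates of
$$\nabla g(x^{k+1})-\nabla h(x^k)+\nabla_1d(x^{k+1},x^k)=0$$
are exactly the equations \eqref{orbit}. The other coordinates hold trivially. Each subproblem is strongly convex, so $x^{k+1}$ is its unique solution. Finally, $\nabla f(0)=\nabla R(0)=-e_3$ and $e_3\in C$. Thus the accumulation point $0$ is not critical in $\bar C$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For a nonempty open convex set $C\subset\R^n$, the following are equivalent:
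\begin{description}
\item[\rm(a)] $n\le2$ or $C$ is strictly convex;
\item[\rm(b)] for all $(d,H)$, $g$, $h$ and $\{\lambda_k\}$ satisfying the standing assumptions, every accumulation point of every sequence generated by Algorithm 2 is critical in $\bar C$;
\item[\rm(c)] the same holds for Algorithm 1 under {\rm(R)}.
\end{description}
The equivalence remains true if {\rm(b)} and {\rm(c)} are restricted to $C^1$ components, coercive $f$ and $\lambda_k=1$.
\end{theorem}
\begin{proof}
Assume (a), and suppose that some run has a noncritical accumulation point. Take $K\subset F$ from Proposition~\ref{struct}. The convex set $F\subset\partial C$ has more than one point, so $C$ is not strictly convex. Hence $n=2$, and $K$ is a segment on a supporting line of $C$.

Let $q$ be the midpoint of $K$, and take $z\in C$, $\delta$ and $U$ from Lemma~\ref{sep}. The directional derivative of $f$ in the direction $z-q$ is at most $-\delta$ on $U$. Every $x\in C$ close enough to $q$ has the form $p+t(z-q)$, with $p\in K\cap U$ and $t>0$. Therefore $f(x)<f(p)=f^*$. This is impossible, since the iterates accumulate at $q$ and satisfy $f(x^k)\ge f^*$. So (b) and (c) hold.

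If (a) fails, Proposition~\ref{counter} refutes (b). In that example $g$ is convex and $C^1$ on $\R^n$, so $(d+D_g,H+D_g)\in\Phi_+(\bar C)$. With this pair and $\lambda_k=1$, condition (R) holds. The subproblems of Algorithm 1 then differ by constants from those of Algorithm 2 with $d$; this is the Bregman view of the DC algorithm \cite{FFS}. Hence (c) fails too.
\end{proof}

Under (S) the class of good sets is strictly larger, but it still does not contain all convex sets. The example below adapts the classical spiral for gradient methods; see \cite{AMA}.

\begin{theorem}\label{conc}
Consider Algorithm 1 under {\rm(S)}.
\begin{description}
\item[\rm(i)] If every proper face of $\bar C$ is polyhedral, all accumulation points are critical in $\bar C$. If $\bar C$ is a polytope, the whole sequence converges.
\item[\rm(ii)] Let $C=\{y\in\R^3:\|y\|<1\}\times(0,1)$. There are $(d,H)\in\Phi_+(\bar C)$ and components $g,h$ with Lipschitz gradients such that a run with $\lambda_k=1$ has an accumulation point that is not critical in $\bar C$.
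\end{description}
\end{theorem}
\begin{proof}
(i) By (S) and continuity, $\frac\kappa2\|\cdot\|^2-g$ is convex on $\bar C$. Hence $f$ is strictly concave on $\bar C$, and the restriction of $g$ to any open segment of $\bar C$ is differentiable. Let $F$ be a face. It follows that a point critical in $F$ maximizes $f$ on every open segment of $F$ through it. So the relative interior of each face of $F$ contains at most one such point. If $F$ is polyhedral, only finitely many points are critical in $F$, and Proposition~\ref{struct} gives the first assertion. On a polytope, the run is bounded, has finitely many accumulation points and has steps tending to zero. Therefore it converges.

(ii) Write $x=(y,t)$ and $c(y)=1-\|y\|^2$. On the ball, $b=-\log c$ has the properties in Lemma~\ref{bar}. Let $d_0$ be given by \eqref{dist} with $\phi=\frac12\|\cdot\|^2$, $\epsilon=c^2/32$ and $L=b+1$. Let $\psi(t)=t\log t+(1-t)\log(1-t)$. Adding $D_\psi$, in the last variable, to both $d_0$ and $D_\phi$ gives a pair $(d,H)\in\Phi_+(\bar C)$.

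For $k\ge1$, define
$$c_1=\tfrac12,\qquad c_{k+1}=c_k^2/16,\qquad\tau(k)=k\big(\tfrac14+\tfrac15\sin\log k\big),\qquad t_k=\big(1+e^{\tau(k)}\big)^{-1},$$
$$y^k=\sqrt{1-c_k}\,\Big(\sqrt{1-k^{-1/2}}\cos\log k,\ \sqrt{1-k^{-1/2}}\sin\log k,\ k^{-1/4}\Big),\qquad x^k=(y^k,t_k).$$
Then $c(y^k)=c_k$ and $b(y^{k+1})-L(y^k)=\log(16/c_k)-1>1$. So the gradient of the barrier term of $d_0(\cdot,y^k)$ at $y^{k+1}$ equals $y^{k+1}$, and
$$\nabla_1d(x^{k+1},x^k)=\big(2y^{k+1}-y^k,\ \tau(k)-\tau(k+1)\big).$$
Put $\ell(y)=\frac14+\frac15(y_1+y_2)$, $\tilde h(x)=\frac12\|x\|^2-\ell(y)t$ and
$$G_k=\nabla_1d(x^{k+1},x^k)-\nabla\tilde h(x^k)=\big(2(y^{k+1}-y^k)+t_k\nabla\ell,\ \ \ell(y^k)-\tau(k+1)+\tau(k)-t_k\big).$$
The numbers $c_k$ and $t_k$ decay at least exponentially, and $\tau'(k)=\frac14+\frac15(\cos\log k+\sin\log k)$. Taylor's formula therefore gives
$$\|x^{k+1}-x^k\|=O(k^{-1}),\qquad\|G_k\|=O(k^{-1/2}),\qquad\|G_{k+1}-G_k\|=O(k^{-3/2}).$$
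The $y$-part of $G_k$ is $O(k^{-1})$, so $\langle G_k,x^{k+1}-x^k\rangle=O(k^{-2})$. Set
$$P_k=-\sum_{i\ge k}\langle G_i,x^{i+1}-x^i\rangle=O(k^{-1}).$$

We check the hypotheses of Lemma~\ref{whit} for the data $(x^k,P_k,G_k)$. Let $k\ne l$, and let $m=\min\{k,l\}$ be large. Below, $\gamma>0$ is an absolute constant. If $\max\{k,l\}\le2m$, the first two coordinates give $\|x^l-x^k\|\ge\gamma|l-k|/m$. Summing increments between $k$ and $l$ gives
$$\|G_l-G_k\|=O\big(|l-k|m^{-3/2}\big),\qquad P_l-P_k-\langle G_k,x^l-x^k\rangle=O\big(|l-k|^2m^{-5/2}\big).$$
If $\max\{k,l\}>2m$, the third coordinate gives $\|x^l-x^k\|\ge\gamma m^{-1/4}$, while $P_k,P_l=O(m^{-1})$ and $G_k,G_l=O(m^{-1/2})$. In both cases the two inequalities of Lemma~\ref{whit} hold with $\mu=O(m^{-1/4})$.

After discarding finitely many indices, we thus obtain a function $P$ on $\R^4$ with $\frac1{10}$-Lipschitz gradient and $\nabla P(x^k)=G_k$. Let $h=\tilde h+P$ and $g=\dist(\cdot,\bar C)^2$. Since $\|\nabla\ell\|<3/10$, the function $h$ is strongly convex with modulus $1/2$ and has $\frac32$-Lipschitz gradient. So $f$ is coercive. Condition (S) holds because $g=0$ on $C$. By construction $\nabla h(x^k)=\nabla_1d(x^{k+1},x^k)$, so $\{x^k\}$ is generated by Algorithm 1.

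Let $\bar y=-(1,1,0)/\sqrt2$. The point $q=(\bar y,0)$ is an accumulation point, and $\nabla P(q)=0$. For $z=(\bar y,1)\in\bar C$,
$$\langle\nabla f(q),z-q\rangle=\ell(\bar y)=\tfrac14-\tfrac{\sqrt2}5<0.$$
Hence $q$ is not critical in $\bar C$.
\end{proof}

\section{Conclusions}\label{s5}

Theorem~3.1 of \cite{S} is false in its stated generality for both algorithms, and it can be repaired in two ways. One may choose the distance: Remark~\ref{eucl} and Proposition~\ref{basic} give one that works on any convex set. Or one may allow every distance and restrict the set. For Algorithm 2, and for Algorithm 1 under (R), Theorem~\ref{main} gives the exact restriction.

Two questions are not settled here. Under (S) we have a sufficient condition and a counterexample, but no full classification. Also, the components in Proposition~\ref{counter} are only $C^1$, and we do not know how the classification changes if their gradients are required to be Lipschitz.

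\end{document}
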